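\documentclass[a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{algo}[theorem]{Algorithm}{\bfseries}{\upshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\upshape}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\hearts}{\heartsuit}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\Aut}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Satisfiability Checking for Arithmetic $\mu$-Calculi
with Recursion through Path Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The two-valued probabilistic $\mu$-calculus is decidable even with
polynomial inequalities, but its modalities see only the next
transition. Modalities that measure sets of paths, as in PCTL, make
satisfiability undecidable. We show that an arbitrarily small tolerance
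removes this obstacle, even when least and greatest fixpoints are nested
freely \emph{through} such modalities. We start from any coalgebraic
$\mu$-calculus with a decidable one-step satisfiability problem. To it
we add a probabilistic transition function, monotone semialgebraic
next-step modalities, and bounds on the probabilities of monotone
$\omega$-regular path properties. Given a formula~$\chi$ and a rational
$\eps>0$, our algorithm establishes either that~$\chi$ is unsatisfiable,
or that~$\chi$ is satisfiable once its quantitative path bounds are
lowered by~$\eps$. Fixpoints, next-step arithmetic, and the qualitative
bounds $>0$ and $=1$ keep their exact meaning. The same result holds for
finite models. Consequently, satisfiability is decidable exactly in the
absence of quantitative path bounds, and in their presence it is
decidable for all rational values of the bounds outside a closed null
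set. The results apply in particular to $\mu$-PCTL and to its extension
with polynomial next-step inequalities.
\end{abstract}

\section{Introduction}

The coalgebraic $\mu$-calculus~\cite{CKP11} treats fixpoint logics over
relational, weighted, probabilistic and game-based systems in one
framework. Hausmann and Schr\"oder~\cite{HS19} reduce its satisfiability
problem to \emph{one-step satisfiability}, a question about the
successors of a single state. This gives exponential-time procedures for
logics with considerable arithmetic, among them the two-valued
probabilistic $\mu$-calculus~\cite{CKP11,LSWZ15} with polynomial
inequalities. The arithmetic, however, only ever concerns the next
transition. There is no modality for the most common kind of
probabilistic requirement, such as that a request is eventually answered
with probability at least~$0.9$.

Requirements of this kind are the subject of PCTL~\cite{HJ94}. Castro,
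Kilmurray and Piterman~\cite{CKP15} combine them with fixpoints in the
logic $\mu$-PCTL, where fixpoint variables may occur inside the path
properties being measured. Satisfiability is decidable for qualitative
PCTL~\cite{HS86,BFKK08}, and there are decidability results for
step-bounded and other restricted quantitative
fragments~\cite{CK16,KR18,CK21}. For full PCTL, Chodil and Ku\v{c}era
have shown that finite satisfiability is undecidable~\cite{CK24} and
that general satisfiability is $\Sigma^1_1$-hard~\cite{CK25}. In the
finite case it suffices to have an invariant whose quantitative
constraints look two steps ahead. So there is little room for extending
the exact results of~\cite{HS19} beyond the next transition.

We show that they extend to an unbounded horizon if path probabilities
need only be met up to a tolerance~$\eps$ chosen by the user. Our logic
has three kinds of modalities: those of an arbitrary coalgebraic logic
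with decidable one-step satisfiability; monotone semialgebraic
constraints on next-step probabilities; and bounds on the probabilities
of monotone $\omega$-regular path properties. Fixpoints of any
alternation depth may pass through all three. Write~$\chi^\eps$ for the
result of lowering the quantitative path bounds of~$\chi$ by~$\eps$. We
give a terminating algorithm that accepts if~$\chi$ is satisfiable and
rejects if~$\chi^\eps$ is unsatisfiable, and a variant that does the
same for finite models (Theorem~\ref{thm:main}). Nothing else is
relaxed. In particular, models may have to be infinite, and least
fixpoints must be well-founded on all paths, including those of
probability zero. This form of guarantee is borrowed from
$\delta$-decidability over the reals~\cite{GAC12}, and similar
relaxations of PCTL appear in work on approximate
bisimulation~\cite{BMZ}. We know of no published satisfiability
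procedure, exact or approximate, that admits recursion through
quantitative unbounded path modalities.

Three difficulties have to be overcome. First, many path constraints can
be pending at one state, each referring to a different approximant of a
least fixpoint. We use the linear order on approximants to cover them by
a fixed finite set of \emph{obligations}, which a tracking automaton in
the style of~\cite{HS19} can follow. Second, rounding probabilities at
every transition lets errors add up without bound. We therefore let a
step of the tracking automaton stand for an arbitrarily large finite
part of a model, and prove that such a part can be compressed to a
Markov chain of bounded size. Compression preserves next-step
probabilities exactly and path probabilities approximately, from every
state. Third, constraints that stay pending forever need a summable
sequence of errors. As the compressed parts have bounded size, the
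availability of arbitrarily small errors is a first-order statement
about the reals.

Section~\ref{sec:logic} defines the logic, and
Section~\ref{sec:tracking} introduces obligations and their tracking.
The algorithm and its consequences are in Section~\ref{sec:alg}, and its
correctness is proved in Section~\ref{sec:correct}. The appendix proves
the compression lemma.

\section{The Coalgebraic $\mu$-Calculus with Path Probabilities}
\label{sec:logic}

Let~$T$ be a set functor and~$\Lambda$ a set of modalities. Each $m$-ary
$\hearts\in\Lambda$ is interpreted by a \emph{monotone predicate
lifting}. This is a family of monotone maps
$\sem{\hearts}_S:\Pow(S)^m\to\Pow(TS)$ that is \emph{natural}: for
$f:S\to S'$, we have
$z\in\sem{\hearts}_S(f^{-1}[A_1],\dots,f^{-1}[A_m])$ iff
$Tf(z)\in\sem{\hearts}_{S'}(A_1,\dots,A_m)$. Propositional atoms are
nullary modalities.

A \emph{model} $(S,\xi,P)$ consists of a coalgebra $\xi:S\to TS$ and,
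for each $s\in S$, a discrete real-valued probability distribution
$P(s,\cdot)$ on~$S$. We write $\Pr_s$ for the induced measure on paths
$s_0s_1\dots$ with $s_0=s$. A language of infinite words whose letters
are sets is \emph{monotone} if it is closed under enlarging letters.

\begin{defn}[Syntax and semantics]
Formulas are generated by
\[
\phi::=\bot\mid\top\mid\phi\wedge\phi\mid\phi\vee\phi\mid X\mid
\mu X.\,\phi\mid\nu X.\,\phi\mid\hearts(\bar\phi)\mid
\NN_H(\bar\phi)\mid\PP^K_{\bowtie}(\bar\phi),
\]
where $\bar\phi=(\phi_1,\dots,\phi_m)$ and $\hearts\in\Lambda$. The set
$H\subseteq[0,1]^m$ is upward closed, and is given by a Boolean
combination of polynomial inequalities over~$\mathbb Q$. The language
$K\subseteq\Pow(\{1,\dots,m\})^\omega$ is monotone, and is given by a
deterministic parity automaton. The bound~$\bowtie$ is either
\emph{qualitative}, namely ${>}0$ or ${=}1$, or \emph{quantitative},
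namely ${\ge}b$ or ${>}b$ for a rational $0<b<1$.

Formulas denote subsets of~$S$, with the usual clauses for the Boolean
and fixpoint operators. If~$\phi_i$ denotes~$A_i$, then a state~$s$
satisfies
\begin{align*}
\hearts(\bar\phi)&\quad\text{iff}\quad
 \xi(s)\in\sem{\hearts}_S(A_1,\dots,A_m),\\
\NN_H(\bar\phi)&\quad\text{iff}\quad
 (P(s,A_1),\dots,P(s,A_m))\in H,\\
\PP^K_{\bowtie}(\bar\phi)&\quad\text{iff}\quad
 \textstyle\Pr_s\big[(\{i\mid s_k\in A_i\})_{k\ge0}\in K\big]
 \text{ meets the bound }\bowtie.
\end{align*}
A closed formula is \emph{(finitely) satisfiable} if it holds at some
state of some (finite) model.
\end{defn}

\noindent All modalities are monotone, so the fixpoints exist. We
write~$\Diamond$ for~$\NN_{(0,1]}$ and~$\Box$ for~$\NN_{\{1\}}$.

\begin{example}\label{ex:logics}
\begin{enumerate}
\item Let~$T$ be the constant functor $\Pow(\mathsf{At})$, and
let~$\Lambda$ consist of atoms and their negations. Models are then
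labelled Markov chains. The modalities~$\NN_H$ include the polynomial
inequalities of~\cite{HS19}. LTL formulas in negation normal form define
monotone languages, and upper bounds on probabilities are lower bounds
on complements. Hence the logic contains PCTL$^*$ and $\mu$-PCTL.
\item In this instance, the formula
$\mu X.\,\mathit{goal}\vee
\PP_{\ge0.9}[\neg\mathit{fault}\mathbin{\mathsf U}
(\mathit{check}\wedge X)]$
describes a well-founded hierarchy of checkpoints. From each of them
that is not a goal, a lower one is reached without fault with
probability at least~$0.9$. Constraints raised at different states refer
to different approximants of~$X$, and unboundedly many can be pending at
once.
\item Other choices of~$T$ add the modalities of the relational, graded,
Presburger or alternating-time $\mu$-calculus~\cite{CKP11,HS19}. Paths
always follow~$P$, while fixpoints may run through both~$P$ and~$\xi$.
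\end{enumerate}
\end{example}

\begin{defn}[Relaxation]
The formula~$\chi^\eps$ arises from~$\chi$ by replacing~$b$ with
$b-\eps$ in every quantitative bound of a modality~$\PP^K_{\bowtie}$. A
negative bound is always met.
\end{defn}

\noindent By monotonicity, $\chi$ implies~$\chi^\eps$, and $\chi^\eps$
becomes weaker as~$\eps$ grows. From now on we fix a closed
formula~$\chi$ and, without loss of generality, a rational $0<\eps<1$.

\section{Tracking Obligations}\label{sec:tracking}

We first put~$\chi$ into automaton form. In all parity conditions, the
highest priority that occurs infinitely often has to be even.

\begin{defn}[Formula automaton]
A \emph{formula automaton}~$\Aut$ has a finite set~$F$ of states, an
initial state~$\psi_0$, and priorities $\Omega:F\to\{0,\dots,d\}$. It
comes with a deterministic parity automaton $(R,\delta)$ over the
alphabet~$\Pow(F)$, with priorities on states, in which every $r\in R$
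accepts a monotone language~$K_r$. Each $\psi\in F$ has a
\emph{transition formula}~$\Theta(\psi)$, which is a positive Boolean
combination of expressions
\[
\hearts(\bar\phi),\qquad\NN_H(\bar\phi),\qquad r\ge b
\qquad\qquad(\phi_i\in F,\ r\in R,\ b\in\mathbb Q).
\]
For a model and a \emph{valuation} $V:S\to\Pow(F)$, put
$v^V(s,r)=\Pr_s[V(s_1)V(s_2)\ldots\in K_r]$. We write
$s,V\models_\kappa\Theta(\psi)$ if~$\Theta(\psi)$ holds at~$s$ when
$\phi\in F$ denotes $\{t\mid\phi\in V(t)\}$ and $r\ge b$ is read as
$v^V(s,r)\ge b-\kappa$.

In the \emph{acceptance game with slack~$\kappa$}, Eloise moves from a
position $(s,\psi)$, of priority~$\Omega(\psi)$, to a valuation~$V$ with
$s,V\models_\kappa\Theta(\psi)$. Abelard moves from~$V$, of
priority~$0$, to a position $(t,\phi)$ with $\phi\in V(t)$. A player who
cannot move loses. The state~$s$ is \emph{accepted} if Eloise wins from
$(s,\psi_0)$.
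\end{defn}

\noindent The value $v^V$ is monotone in~$V$ and satisfies
\begin{equation}\label{eq:harm}
v^V(s,r)=\textstyle\sum_tP(s,t)\,v^V(t,\delta(r,V(t))).
\end{equation}
We repeatedly use L\'evy's zero-one law: the conditional probability of
an event given $s_0\dots s_k$ converges almost surely to the indicator
of the event.

\begin{lemma}[Normal form]\label{lem:nf}
One can compute, in elementary time, a formula automaton~$\Aut$ such
that every state satisfying~$\chi$ is accepted with slack~$0$, and every
state accepted with slack~$\eps/2$ satisfies~$\chi^\eps$.
\end{lemma}

\begin{proof}
Consider a subformula $\PP^K_{\bowtie}(\bar\phi)$. Let~$r$ range over
the reachable states of the automaton for~$K$, and put
$\phi_a=\bigwedge_{i\in a}\phi_i$ for letters~$a$. The languages~$K_r$
are monotone, and $a\subseteq a'$ implies
$K_{\delta(r,a)}\subseteq K_{\delta(r,a')}$. Hence, for every $0<c<1$,
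the families $(\PP^{K_r}_{>0}(\bar\phi))_r$ and
$(\PP^{K_r}_{=1}(\bar\phi))_r$ solve, respectively, the systems
\begin{align*}
X_r&=\PP^{K_r}_{\ge c}(\bar\phi)\vee
 \textstyle\bigvee_a(\phi_a\wedge\Diamond X_{\delta(r,a)}),\\
X_r&=\PP^{K_r}_{\ge c}(\bar\phi)\wedge
 \textstyle\bigvee_a(\phi_a\wedge\Box X_{\delta(r,a)}).
\end{align*}
The first is the least solution: if~$K_r$ has positive probability, then
by L\'evy's law it has conditional probability at least~$c$ after some
finite path. The second is the greatest solution: if $s\in X_r$ in some
solution, then~$K_r$ has conditional probability at least~$c$ after
every finite path from~$s$, and so has probability~$1$. Writing these
systems as nested fixpoints, with $c=1/2$, eliminates the qualitative
bounds. Lowering~$c$ by~$\eps/2$ does not change their solutions.

Next replace every ${>}b$ by ${\ge}b$. The result follows from~$\chi$,
and it implies~$\chi^\eps$ when its bounds are lowered by~$\eps/2$. Then
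replace $\PP^{K_r}_{\ge b}(\bar\phi)$ by
$\bigvee_a(\phi_a\wedge\dot\PP^{K_{\delta(r,a)}}_{\ge b}(\bar\phi))$,
where~$\dot\PP$ reads the path from~$s_1$ on. This is an equivalence for
every real~$b$.

The rest is the standard translation of formulas into
automata~\cite{CKP11,FLV10}. Make the formula guarded. Take as states
the pairs $(\phi,p)$ of a formula in the closure and a priority, with
$\Omega(\phi,p)=p$. Obtain $\Theta(\phi,p)$ by unfolding~$\phi$ down to
its modalities, and pairing each modal argument with the highest
fixpoint priority passed on the way, or~$0$ if there is none. This
translation is correct over monotone neighbourhood structures, that is,
for every interpretation of the modalities as monotone operators
on~$\Pow(S)$. So it is correct both for the original and for the lowered
bounds.\qed
\end{proof}

\noindent Fix this automaton~$\Aut$, and put $\theta=1/\lceil
14/\eps\rceil$. A run of $(R,\delta)$ is \emph{$j$-stable} if it enters
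no state of priority above~$j$, and enters states of priority~$j$
infinitely often.

\begin{defn}[Obligations and links]
The finite set~$O$ of \emph{obligations} consists of
\begin{itemize}
\item the states $\psi\in F$,
\item the \emph{demands} $\langle r,b\rangle$, for $r\in R$ and
$b\in\{0,\theta,2\theta,\dots,1\}$, and
\item the \emph{promises} $[r,j]$, for $r\in R$ and~$j$ an even priority
of~$R$.
\end{itemize}
The elements of $E=O\times\{0,\dots,d\}$ are \emph{channels}. A
\emph{link} is a set $\lambda\subseteq E\times O$. Its \emph{target} is
its projection to the last component. For $e\in E$ and $r\in R$ we put,
with $\max\emptyset=0$,
\[
\lambda[e]=\{\psi\in F\mid(e,\psi)\in\lambda\},\qquad
\lambda[e;r]=\max\{b\mid(e,\langle r,b\rangle)\in\lambda\}.
\]
\end{defn}

\noindent A demand $\langle r,b\rangle$ asks that~$K_r$ have probability
at least~$b$. A promise $[r,j]$ asks that the run from~$r$ be $j$-stable
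with probability close to~$1$. A link relates the first state of a part
of a model to a later state. A triple $(o,p,o')$ in it says that the
obligation~$o$ at the first state relies on~$o'$ at the later one,
with~$p$ as the highest priority in between.

\begin{defn}[Traces]
A \emph{trace} through a sequence of links $\lambda_1\lambda_2\dots$ is
an infinite sequence of triples $(o_{i-1},p_i,o_i)\in\lambda_i$ with
$o_0=\psi_0$. The sequence of links is \emph{good} if $p_1p_2\dots$
satisfies the parity condition for every trace.
\end{defn}

\noindent A nondeterministic parity automaton with state set~$O$, the
\emph{tracking automaton}, can guess a trace that violates the parity
condition. So the good sequences form an $\omega$-regular language.

\section{Satisfiability Checking with Blocks}\label{sec:alg}

The algorithm accesses the functor~$T$ only through the following
problem.

\begin{defn}[One-step satisfiability~\cite{HS19}]
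The input consists of a finite set~$W$, a set $U\subseteq\Pow(W)$, and
finitely many expressions $\hearts(a_1,\dots,a_m)$ with $a_i\in W$. The
question is whether some $z\in TU$ lies in
$\sem{\hearts}_U(U_{a_1},\dots,U_{a_m})$ for all these expressions,
where $U_a=\{u\in U\mid a\in u\}$.
\end{defn}

\noindent In~\cite{HS19} variables may not be repeated, which can be
arranged by copying them. The problem is decidable for all logics in
Example~\ref{ex:logics}~\cite{CKP11,HS19}.

An \emph{exit chain} is a finite Markov chain whose states are divided
into \emph{inner} states and \emph{exits}. Paths stop at exits, and
every state can reach an exit. One inner state, the \emph{root}~$x_0$,
is distinguished and has no incoming transitions. Paths always use
transitions of positive probability.

\begin{defn}[Blocks]\label{def:block}
Let $\Gamma\subseteq O$, let~$U$ be a set of links, and let $\eta>0$.
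Consider an exit chain with a link $\lambda(x)\in U$ at every
$x\ne x_0$, and an element $\zeta(x)\in TU$ at every inner~$x$. Put
$\lambda(x_0)=\{(\psi,0,\psi)\mid\psi\in\Gamma\cap F\}$. For $e\in E$,
let~$u_e$ be the unique solution of
\[
u_e(x,r)=\begin{cases}
\lambda(x)[e;r]&\text{if $x$ is an exit,}\\
\sum_yP(x,y)\,u_e(y,\delta(r,\lambda(y)[e]))&\text{if $x$ is inner.}
\end{cases}
\]
An inner state~$x$ \emph{validates~$\psi$ on~$e$} if~$\Theta(\psi)$ is
true under the following reading, where
$U_i=\{\lambda\in U\mid\phi_i\in\lambda[e]\}$:
\begin{itemize}
\item $\hearts(\bar\phi)$ means
$\zeta(x)\in\sem{\hearts}_U(U_1,\dots,U_m)$;
\item $\NN_H(\bar\phi)$ means
$(P(x,\{y\mid\lambda(y)\in U_i\}))_i\in H$;
\item $r\ge b$ means $u_e(x,r)\ge b-2\theta$.
\end{itemize}
Let~$o$ be a demand or promise with first component~$r$. The
\emph{$o$-run} of a path $x_0\dots x_k$ is the run of $(R,\delta)$
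from~$r$ on $\lambda(x_1)[(o,0)]\dots\lambda(x_k)[(o,0)]$. If this run
ends in~$r'$ and $(o,0,[r',j])\in\lambda(x_k)$, then the path
\emph{hands on~$j$} for~$o$.

The chain is an \emph{$\eta$-block for $(\Gamma,U)$} if the following
conditions hold. Probabilities refer to the random path from the root to
an exit.
\begin{description}
\item[(B1)] If~$x$ is inner, $\psi\in F$ and $(o,p,\psi)\in\lambda(x)$,
then~$x$ validates~$\psi$ on the channel $(o,\max(p,\Omega(\psi)))$.
\item[(B2)] $u_e(x,r)\le\lambda(x)[e;r]+2\theta$ for all $x\ne x_0$,
$e\in E$ and $r\in R$.
\item[(B3)] For each demand $o=\langle r,b\rangle\in\Gamma$, with
probability at least $b-\theta$ the path hands on some~$j$ for~$o$.
\item[(B4)] For each promise $o=[r,j]\in\Gamma$, with probability at
least $1-\eta$ the path hands on~$j$ for~$o$ and the highest priority
entered by its $o$-run is~$j$.
\end{description}
The block is \emph{tight} if in addition:
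\begin{description}
\item[(B5)] For each promise $o=[r,j]\in\Gamma$, every path
$x_0\dots x_k$ with $k\ge1$ hands on~$j$ for~$o$, and its $o$-run enters
no priority above~$j$.
\end{description}
\end{defn}

\noindent A block may have cycles on which a least fixpoint is postponed
forever. When building a model we therefore leave each block after
finitely many steps, if necessary at an inner state. Condition~(B2)
makes this possible.

The next lemma bounds the size of the blocks that we need. It is proved
in the appendix. Given finite sets~$Y$ and~$Q$, maps
$\Delta:Y\times Q\to Y$ and $g:Q\times Y\to[0,1]$, and an exit chain
with a colouring~$c$ by elements of~$Q$, define the \emph{values} of the
chain by
\[
u(x,y)=\begin{cases}
g(c(x),y)&\text{if $x$ is an exit,}\\
\sum_{x'}P(x,x')\,u(x',\Delta(y,c(x')))&\text{if $x$ is inner.}
\end{cases}
\]

\begin{lemma}[Compression]\label{lem:compress}
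There is an elementary function $N(n,q,\theta)$ with the following
property. Let $|Y|=n$ and $|Q|\le q$. Let~$G$ be a coloured exit chain
that is a tree, in which the root, the other inner states, and the exits
use disjoint sets of colours. Then there are a coloured exit chain~$G'$
with at most $N(n,q,\theta)$ states and a map $\pi:G'\to G$, preserving
colours, the root, inner states and exits, such that
\begin{enumerate}
\item for inner~$x$, the colour of the next state has the same
distribution at~$x$ as at~$\pi(x)$;
\item the colour of the exit reached from the root has the same
distribution in~$G'$ as in~$G$;
\item the values~$u'$ of~$G'$ satisfy $|u'(x,y)-u(\pi(x),y)|\le\theta$
for all $x,y$.
\end{enumerate}
\end{lemma}

\noindent Let~$l$ be the number of expressions $\hearts(\bar\phi)$
in~$\Aut$, and put
\[
q=3\cdot2^{|E|(|O|+l)}\cdot4^{|R||O|},\qquad N=N(|E||R|,q,\theta).
\]

\begin{defn}[Satisfiability game]
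A pair $(\Gamma,U)$ is \emph{feasible} if for every $\eta>0$ it has an
$\eta$-block with at most~$N$ states. It is \emph{tightly feasible} if
it has a tight $\theta$-block with at most~$N$ states.

The \emph{satisfiability game} starts at $\{\psi_0\}$. At a position
$\Gamma\subseteq O$, Eloise chooses~$U$ such that $(\Gamma,U)$ is
feasible, and loses if she cannot. Abelard chooses $\lambda\in U$, and
play continues at the target of~$\lambda$. Eloise wins an infinite play
if the sequence of chosen links is good. The \emph{tight game} uses
tightly feasible pairs instead.
\end{defn}

\begin{algo}\label{alg:main}
On input $\chi$ and $\eps$:
\begin{enumerate}
\item Compute $\Aut$, $\theta$ and~$N$.
\item Compute all feasible pairs, or, for finite satisfiability, all
tightly feasible pairs.
\item Accept if Eloise wins the resulting game, and reject otherwise.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:effective}
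If one-step satisfiability is decidable (in elementary time), then
Algorithm~\ref{alg:main} can be carried out (in elementary time).
\end{lemma}

\begin{proof}
Given $(\Gamma,U)$, enumerate the graphs of exit chains with at most~$N$
states and their labellings by links. For each inner~$x$, also enumerate
the sets of pairs $(e,\hearts(\bar\phi))$ that are to be true at~$x$.
Whether a suitable~$\zeta(x)$ exists is an instance of one-step
satisfiability with $W=E\times O$. Regard the transition probabilities
as positive real variables. The numbers $u_e(x,r)$ and the probabilities
in (B3) and~(B4) are the unique solutions of linear systems, on the
product of the chain with a deterministic automaton. Condition~(B5)
depends only on the labelled graph. So both kinds of feasibility,
including the quantifier over~$\eta$, are first-order sentences about
the real field, and can be decided in elementary time~\cite{Col75}.
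Finally, games on finite graphs with $\omega$-regular winning conditions
can be solved in elementary time, and the winner has a finite-memory
strategy~\cite{BL69,GTW02}.\qed
\end{proof}

\begin{theorem}[Approximate satisfiability]\label{thm:main}
Suppose that one-step satisfiability for~$T$ and~$\Lambda$ is decidable.
Then there is an algorithm that terminates on every closed
formula~$\chi$ and rational $\eps>0$, accepts if~$\chi$ is satisfiable,
and rejects if~$\chi^\eps$ is unsatisfiable. The same holds for finite
satisfiability. Both algorithms run in elementary time if one-step
satisfiability can be decided in elementary time.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:effective} with Theorem~\ref{thm:correct}
below.\qed
\end{proof}

\noindent The two corollaries keep the assumption that one-step
satisfiability is decidable. The first covers the case $\chi^\eps=\chi$.

\begin{corollary}
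Satisfiability and finite satisfiability are decidable for formulas in
which all path modalities are qualitative. No restriction is placed on
the fixpoints or on the modalities~$\hearts$ and~$\NN_H$.
\end{corollary}

\noindent For the second, regard the $m\ge1$ quantitative bounds of a
formula as parameters, writing $\chi(\bar b)$ for $\bar b\in(0,1)^m$.
Call~$\bar b$ \emph{critical} if it lies on the boundary, within
$(0,1)^m$, of the set of real vectors for which the formula is
satisfiable.

\begin{corollary}[Almost all bounds]
There is a procedure that never gives a wrong answer, and that decides
the satisfiability of $\chi(\bar b)$ whenever~$\bar b$ is rational and
not critical. For each~$\chi$, the critical vectors form a closed null
set, which contains at most a fraction $m/(k-1)$ of the grid
$\{1/k,\dots,(k-1)/k\}^m$. The same holds for finite satisfiability.
\end{corollary}

\begin{proof}
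For small $\eps$ tending to~$0$, run the algorithm on $\chi(\bar b)$ and
on $\chi(\bar b+\eps)$, where~$\eps$ is added to all coordinates.
Rejection of the first shows that $\chi(\bar b)$ is unsatisfiable.
Acceptance of the second shows that it is satisfiable. If~$\bar b$ is
not critical, then for small~$\eps$ either $\chi(\bar b-\eps)$ is
unsatisfiable or $\chi(\bar b+\eps)$ is satisfiable, so one of the two
events occurs.

The set of satisfiable vectors is downward closed. If $\bar b+t$ is
critical and $t>0$, then some satisfiable vector dominates a
neighbourhood of~$\bar b$, so~$\bar b$ is not critical. Thus each line
parallel to the diagonal contains at most one critical vector, which
gives measure zero. At most $m(k-1)^{m-1}$ such lines meet the
grid.\qed
\end{proof}

\begin{remark}\label{rem:limits}
The tolerance in Theorem~\ref{thm:main} cannot be dropped,
by~\cite{CK24,CK25}. It also matters that fixpoints range over sets of
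states. Suppose that formulas took values in $[0,1]$, with
$\wedge,\vee,\bigcirc$ read as minimum, maximum and next-step
expectation. Then even approximation would be impossible, by the
following adaptation of a construction of Berthon et
al.~\cite{BFF21}.

Let a probabilistic finite automaton move from~$p$ on the letter~$a$ to
$\tau(p,a,i)$, for uniformly random $i\in\mathbb Z_m$. Let the atoms of
each state encode exactly one letter or the end marker~$\$$, and exactly
one direction $\mathit{dir}_i$ with $i\in\mathbb Z_m$. Consider the
least solution of
\[
X_p=(\$\wedge[p\text{ is final}])\vee\bigvee_a\Big(a\wedge
\bigwedge_{k\in\mathbb Z_m}\bigcirc\bigvee_i
(\mathit{dir}_i\wedge X_{\tau(p,a,i+k)})\Big).
\]
The minimum over~$k$ is at most the average. So~$X_p$ is at most the
expected acceptance probability of the word read before the first~$\$$,
counted as~$0$ if there is no~$\$$. Equality holds if all paths spell
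the same word and the directions are uniformly random. Hence the
supremum of~$X_p$ over all models, or over all finite models, is the
supremum of the acceptance probabilities from~$p$. No algorithm
separates the case that this number exceeds~$2/3$ from the case that it
is at most~$1/3$~\cite{CL89,MHC03}.
\end{remark}

\section{Soundness and Completeness}\label{sec:correct}

\begin{theorem}[Soundness and completeness]\label{thm:correct}
If~$\chi$ is satisfiable, then Eloise wins the satisfiability game. If
she wins it, then~$\chi^\eps$ is satisfiable. The same holds for finite
satisfiability and the tight game.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:nf} and~\ref{lem:sound}.
For the second, Definition~\ref{def:model} builds a model from a winning
strategy. By Lemma~\ref{lem:truth}, a state of this model is accepted
with slack $7\theta\le\eps/2$, so it satisfies~$\chi^\eps$.

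In the tight game, use a finite-memory strategy. Let the choices in
Definition~\ref{def:model} depend only on the position and the memory
state after the history~$h$. Identifying $(h,x)$ with $(h',x)$ whenever
these agree gives a finite model. The quotient map commutes with~$\xi$
and~$P$, so taking preimages under it commutes with all modalities. By
induction on formulas and on the approximants of fixpoints, it commutes
with the semantics of all formulas. Hence the finite model also
satisfies~$\chi^\eps$.\qed
\end{proof}

\begin{defn}[Model of a strategy]\label{def:model}
Fix a winning strategy of Eloise. Let~$h$ range over the finite
sequences of links that are consistent with it, and let~$\Gamma_h$
and~$U_h$ be the position and her move after~$h$. Put
$\eta_h=\theta\,2^{-|h|-2}$, or $\eta_h=\theta$ in the tight game.
Choose an $\eta_h$-block for $(\Gamma_h,U_h)$, which is tight in the
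tight game. Choose $\ell\ge1$ such that an exit is reached from its root
within~$\ell$ steps with probability at least $1-\eta_h$. Let~$G_h$ be
the unfolding of the block into a tree, cut off at exits and at
depth~$\ell$. Its nodes inherit~$\lambda$, $\zeta$ and~$u_e$ from the
block.

The states of the model are the pairs $(h,x)$ where~$x$ is a non-leaf
node of~$G_h$. We put $s_h=(h,x_0)$. The function~$P$ follows~$G_h$,
except that a transition to a leaf~$y$ leads to~$s_{h\lambda(y)}$. We
put $\xi(h,x)=Tf_h(\zeta(x))$, where $f_h(\lambda)=s_{h\lambda}$ for
$\lambda\in U_h$.

Finally, $(V_{h,e})$ is the least family of valuations such that, for
all $\lambda\in U_h$,
\begin{itemize}
\item $V_{h,e}(h,x)\supseteq\lambda(x)[e]$ for $x\ne x_0$, and
$V_{h,e}(s_{h\lambda})\supseteq\lambda[e]$;
\item $V_{h,e}\supseteq V_{h\lambda,(o,0)}$ pointwise whenever
$(e,o)\in\lambda$ and $o\notin F$.
\end{itemize}
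\end{defn}

\noindent The inclusions in the first item are equalities, since
$V_{h\lambda,(o,0)}$ is empty at the states concerned.

\begin{lemma}[Path probabilities]\label{lem:paths}
$v^{V_{h,e}}((h,x),r)\ge u_e(x,r)-5\theta$ for all states $(h,x)$, all
$e\in E$ and all $r\in R$.
\end{lemma}

\begin{proof}
Let $o=[r,j]\in\Gamma_h$ be a promise. By~(B4) and the choice
of~$\ell$, with probability at least $1-2\eta_h$ the path through~$G_h$
hands on~$j$ for~$o$, and its $o$-run has highest priority~$j$. It then
arrives at some $s_{h\lambda}$ with a promise
$o'=[r',j]\in\Gamma_{h\lambda}$, where~$r'$ is the last state of the run
and $V_{h\lambda,(o',0)}\subseteq V_{h,(o,0)}$. The errors $2\eta_h$ add
up to at most~$\theta$ along any sequence of histories. So with
probability at least $1-\theta$ this repeats forever. The runs then
concatenate to a $j$-stable run, on a word whose letters are contained
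in those given by $V_{h,(o,0)}$. As~$j$ is even and~$K_r$ is monotone,
\[
v^{V_{h,(o,0)}}(s_h,r)\ge1-\theta .
\]
In the tight game this value is even~$1$. Indeed, by~(B5) the promise is
always handed on and no priority exceeds~$j$, and in each tree the
priority~$j$ is entered with conditional probability at least
$1-2\theta>0$.

Now let $o=\langle r,b\rangle\in\Gamma_h$ be a demand. By~(B3), the path
through~$G_h$ hands on a promise with probability at least
$b-\theta-\eta_h$. Therefore $v^{V_{h,(o,0)}}(s_h,r)\ge b-3\theta$.

Let~$y$ be a leaf of~$G_h$ with link~$\lambda$. If $\lambda[e;r]=b>0$,
then $o=\langle r,b\rangle$ lies in $\Gamma_{h\lambda}$ and
$V_{h,e}\supseteq V_{h\lambda,(o,0)}$. So in all cases, using~(B2),
\[
v^{V_{h,e}}(s_{h\lambda},r)\ge\lambda[e;r]-3\theta\ge u_e(y,r)-5\theta .
\]
By~\eqref{eq:harm}, $v^{V_{h,e}}$ and~$u_e$ obey the same recursion
on~$G_h$. The inequality therefore propagates from the leaves to all
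nodes.\qed
\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
For the empty history~$h$, the state~$s_h$ is accepted with
slack~$7\theta$.
\end{lemma}

\begin{proof}
At a position $((h,x),\psi)$, Eloise remembers a pair $(o,p)$ with
$(o,p,\psi)\in\lambda(x)$, and a finite trace through~$h$ that ends
in~$o$. Here~$p$ is the highest priority of the earlier positions with
history~$h$, or~$0$ if there are none. Initially $(o,p)=(\psi_0,0)$.

She puts $e=(o,\max(p,\Omega(\psi)))$. She plays the restriction
of~$V_{h,e}$ to the proper descendants of~$x$ in~$G_h$ and the states
whose history properly extends~$h$. This move is legal by~(B1). We use
naturality for $\hearts(\bar\phi)$, the definition of~$P$ for
$\NN_H(\bar\phi)$, and Lemma~\ref{lem:paths} for $r\ge b$.

Suppose that Abelard answers with $((h',y),\phi)$. If $h'=h$, then
$(e,\phi)\in\lambda(y)$, and Eloise remembers~$e$. Otherwise
$h'=h\lambda_1\dots\lambda_k$ with $k\ge1$, and the definition
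of~$V_{h,e}$ yields obligations $o_1,\dots,o_k$ with
\[
(e,o_1)\in\lambda_1,\qquad(o_{i-1},0,o_i)\in\lambda_i\ \ (1<i\le k),
\qquad(o_k,0,\phi)\in\lambda(y).
\]
If~$y$ is the root, then $o_k=\phi$ here. Eloise extends the trace by
the first~$k$ of these triples and remembers $(o_k,0)$.

An infinite play spends only finitely many rounds in each finite
tree~$G_h$. So it determines a play of the satisfiability game that
follows the winning strategy, together with a trace. The $i$-th priority
of this trace is the highest priority seen while the history had length
$i-1$, or~$0$ if none was seen. The trace satisfies the parity
condition, and hence so does the play.\qed
\end{proof}

\noindent For the converse we use signatures. A \emph{rank} is a tuple
of ordinals indexed by the odd priorities up to~$d$. Ranks are ordered
lexicographically, with higher priorities more significant. Write
$\alpha\rhd_p\beta$ if $\alpha\ge\beta$ holds after deleting the
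components below~$p$, and holds strictly if~$p$ is odd. Then:
\begin{itemize}
\item $\rhd_0$ is $\ge$;
\item $\alpha\rhd_p\beta\rhd_{p'}\gamma$ implies
$\alpha\rhd_{\max(p,p')}\gamma$;
\item if $\alpha_0\rhd_{p_1}\alpha_1\rhd_{p_2}\cdots$, then
$p_1p_2\dots$ satisfies the parity condition.
\end{itemize}
In every parity game, the winning positions of Eloise carry
ranks~$\sigma$ with the following property~\cite{EJ91,Wal01}. Let~$x$ be
a winning position of priority~$p$. Then some move from~$x$ (if~$x$ is
hers), or every move from~$x$ (if~$x$ is Abelard's), leads to a winning
position~$y$ with $\sigma(x)\rhd_p\sigma(y)$.

\begin{lemma}[Soundness]\label{lem:sound}
If some state of a model is accepted with slack~$0$, then Eloise wins
the satisfiability game. If the model is finite, she also wins the tight
game.
\end{lemma}

\begin{proof}
There are finitely many pairs $(\Gamma,U)$, and an $\eta$-block is an
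$\eta'$-block for all $\eta'\ge\eta$. So there is $0<\eta_0<1$ such that
\emph{every pair that has an $\eta_0$-block with at most~$N$ states is
feasible}. For the tight game, put $\eta_0=\theta$ instead.

Take ranks~$\sigma$ for the acceptance game on the model $(S,\xi,P)$,
and put
\[
V_\alpha(t)=\{\psi\mid(t,\psi)\text{ is winning and }
\sigma(t,\psi)\le\alpha\}.
\]
For winning $(t,\psi)$, choose a move of Eloise as above, and let
$\sigma^-(t,\psi)$ be its rank. This move is contained in
$V_{\sigma^-(t,\psi)}$. Hence
\begin{equation}\label{eq:rank}
\sigma(t,\psi)\rhd_{\Omega(\psi)}\sigma^-(t,\psi),\qquad
t,V_\alpha\models_0\Theta(\psi)\ \text{ for all }
\alpha\ge\sigma^-(t,\psi).
\end{equation}
We say that~$t$ \emph{meets} the obligation~$o$ \emph{at} the
rank~$\alpha$ in the following cases:
\begin{itemize}
\item $o\in V_\alpha(t)$;
\item $o=\langle r,b\rangle$ and $v^{V_\alpha}(t,r)\ge b$;
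\item $o=[r,j]$, and under $\Pr_t$ the run from~$r$ on
$V_\alpha(s_1)V_\alpha(s_2)\dots$ is $j$-stable with probability greater
than $1-\eta_0$ (for the tight game, with probability~$1$).
\end{itemize}
At a position~$\Gamma$, Eloise keeps a state~$s$ and ranks
$(\alpha_o)_{o\in\Gamma}$ such that~$s$ meets each $o\in\Gamma$
at~$\alpha_o$. This is possible initially. She proceeds in four steps.

\smallskip\noindent\emph{Step 1: cutting out a finite part.}
Let $o\in\Gamma$ be a demand or promise with first component~$r$. Let
$r_0r_1\dots$ be the run from~$r$ on
$V_{\alpha_o}(s_1)V_{\alpha_o}(s_2)\dots$, under~$\Pr_s$. For even~$j$,
let~$A_{j,i}$ be the event that the run from~$r_i$ on is $j$-stable.
These events increase with~$i$, and the run is accepting iff one of them
occurs. For $k\ge i$, the conditional probability of~$A_{j,k}$ given
$s_0\dots s_k$ is at least that of~$A_{j,i}$. By L\'evy's law it
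therefore tends to~$1$ almost surely on~$A_{j,i}$. It depends only on
$(s_k,r_k)$, so in a finite model it is then eventually equal to~$1$.
Thus, almost surely on $\bigcup_iA_{j,i}$, the state~$s_k$ meets
$[r_k,j]$ at~$\alpha_o$ for all large~$k$.

Unfold~$P$ from~$s$ into a countable tree, and stop each path at the
first time~$k$ at which it leaves a finite prefix-closed set~$B$ of
nodes containing the root. As~$B$ exhausts the tree, $k$ tends to
infinity on every path. By Fatou's lemma we can choose~$B$ so large
that, for all demands and promises $o\in\Gamma$:
\begin{itemize}
\item if $o=\langle r,b\rangle$, then with probability at least
$b-\theta$, the state~$s_k$ meets some $[r_k,j]$ at~$\alpha_o$;
\item if $o=[r,j]$, then with probability at least $1-\eta_0$, the
state~$s_k$ meets $[r_k,j]$ at~$\alpha_o$ and the highest priority among
$r_1,\dots,r_k$ is~$j$.
\end{itemize}

\smallskip\noindent\emph{Step 2: defining links.}
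Let~$\Sigma$ consist of the ranks~$\alpha_o$ for $o\in\Gamma$, and the
ranks $\sigma^-(t,\psi)$ for winning $(t,\psi)$ such that~$t$ occurs
in~$B$. This set is finite. For a channel $e=(o,p)$ with $o\in\Gamma$,
put
\[
\alpha_e=\max\{\gamma\in\Sigma\mid\alpha_o\rhd_p\gamma\}
\]
if this set is nonempty. In all other cases~$\alpha_e$ is undefined.
Note that $\alpha_{(o,0)}=\alpha_o$. For every $t\in S$ put
\[
\lambda(t)=\{(e,o')\mid\alpha_e\text{ is defined and $t$ meets $o'$ at }
\alpha_e\}.
\]
Eloise plays $U=\{\lambda(t)\mid t\in S\}$. We regard~$\lambda$ as a map
$S\to U$ and put $\zeta(t)=T\lambda(\xi(t))$.

\smallskip\noindent\emph{Step 3: the move is legal.}
Let~$G$ be the tree whose inner nodes are those of~$B$, and whose exits
are their children outside~$B$. The colour of a node with underlying
state~$t$ records:
\begin{itemize}
\item whether the node is the root, another inner node, or an exit;
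\item the link~$\lambda(t)$;
\item the pairs $(e,\hearts(\bar\phi))$ that~$\zeta(t)$ makes true;
\item for each demand or promise $o\in\Gamma$, the last state of the
$o$-run leading to the node, and the set of states this run has entered.
\end{itemize}
There are at most~$q$ colours. Merging sibling exits of the same colour
makes~$G$ finite. Apply Lemma~\ref{lem:compress} with $Y=E\times R$,
choosing~$\Delta$ and~$g$ so that the values are the numbers $u_e(x,r)$.
Let the states~$x$ of~$G'$ inherit their links (for $x\ne x_0$) and
elements of~$TU$ from~$\pi(x)$. We show that~$G'$ is an $\eta_0$-block
for $(\Gamma,U)$.

Let~$t$ be the state underlying~$\pi(x)$. If~$\alpha_e$ is undefined,
then $u_e=0$ and~(B2) is trivial. Otherwise
$\lambda(t')[e]=V_{\alpha_e}(t')$ for all $t'\in S$. Writing
$v=v^{V_{\alpha_e}}(t,r)$, we have $v-\theta\le\lambda(t)[e;r]\le v$.
Since this holds in particular at the exits, \eqref{eq:harm} shows that
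the value at~$\pi(x)$ in~$G$ lies in $[v-\theta,v]$. So in~$G'$,
\begin{equation}\label{eq:est}
v-2\theta\le u_e(x,r)\le v+\theta .
\end{equation}
This gives~(B2).

For~(B1), let~$x$ be inner, let $(o,p,\psi)\in\lambda(x)$, and put
$e=(o,\max(p,\Omega(\psi)))$. We have $\alpha_o\rhd_p\sigma(t,\psi)$, by
Eloise's invariant if~$x$ is the root, and by the definition
of~$\lambda(t)$ otherwise. Since $\sigma^-(t,\psi)\in\Sigma$, the first
part of~\eqref{eq:rank} shows that~$\alpha_e$ is defined and at least
$\sigma^-(t,\psi)$. By the second part,
$t,V_{\alpha_e}\models_0\Theta(\psi)$. So~$x$ validates~$\psi$ on~$e$,
by naturality, Lemma~\ref{lem:compress}.1, and~\eqref{eq:est}.

By Lemma~\ref{lem:compress}.1, every transition of~$G'$ joins two
colours that are also joined in~$G$. Hence the information on runs in
the colours is correct for all paths from the root of~$G'$. The events
in (B3) and~(B4) thus depend only on the colour of the exit, and both
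conditions follow from Step~1 and Lemma~\ref{lem:compress}.2. For the
tight game, a run that is $j$-stable almost surely remains so after
every finite path. So~$G$ satisfies~(B5). This is a property of the
colours that occur, and it passes to~$G'$.

\smallskip\noindent\emph{Step 4: restoring the invariant.}
When Abelard picks a link in~$U$, Eloise moves to a state~$t$ with this
link. For~$o'$ in its target, she puts
\[
\alpha'_{o'}=\min\{\alpha_e\mid(e,o')\in\lambda(t)\}.
\]
The minimum is attained, so~$t$ meets~$o'$ at~$\alpha'_{o'}$. Moreover,
$(o,p,o')\in\lambda(t)$ implies
$\alpha_o\rhd_p\alpha_{(o,p)}\ge\alpha'_{o'}$, and so
$\alpha_o\rhd_p\alpha'_{o'}$. Every trace therefore satisfies the parity
condition, and Eloise wins.\qed
\end{proof}

\section{Conclusion}

For every coalgebraic $\mu$-calculus with decidable one-step
satisfiability, we have added semialgebraic next-step probabilities and
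$\omega$-regular path probabilities, with unrestricted recursion through
both. Satisfiability and finite satisfiability remain decidable up to
any positive tolerance in the quantitative path bounds. The result fails
without the tolerance, and it fails for real-valued fixpoints. When
one-step satisfiability is elementary, so is our algorithm, but its
running time is far above the exponential bound known for the next-step
logics. We leave the exact complexity open, as well as the extension to
path modalities that quantify over schedulers.

\begin{thebibliography}{99}

\bibitem{BMZ} M.~Bartoletti, M.~Murgia, R.~Zunino. Sound approximate and
asymptotic probabilistic bisimulations for PCTL. arXiv:2111.03117.

\bibitem{BFF21} R.~Berthon, N.~Fijalkow, E.~Filiot, S.~Guha, B.~Maubert,
A.~Murano, L.~Pinault, S.~Pinchinat, S.~Rubin, O.~Serre. Alternating
tree automata with qualitative semantics. \emph{ACM Trans. Comput. Log.}
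22(1), 2021.

\bibitem{BFKK08} T.~Br\'azdil, V.~Forejt, J.~K\v{r}et\'insk\'y,
A.~Ku\v{c}era. The satisfiability problem for probabilistic CTL.
\emph{LICS}, 2008.

\bibitem{BL69} J.~R. B\"uchi, L.~Landweber. Solving sequential
conditions by finite-state strategies. \emph{Trans. AMS} 138, 1969.

\bibitem{CKP15} P.~Castro, C.~Kilmurray, N.~Piterman. Tractable
probabilistic $\mu$-calculus that expresses probabilistic temporal
logics. \emph{STACS}, 2015.

\bibitem{CK16} S.~Chakraborty, J.-P. Katoen. On the satisfiability of
some simple probabilistic logics. \emph{LICS}, 2016.

\bibitem{CK21} M.~Chodil, A.~Ku\v{c}era. The satisfiability problem for
a quantitative fragment of PCTL. arXiv:2107.03794.

\bibitem{CK24} M.~Chodil, A.~Ku\v{c}era. The general and finite
satisfiability problems for PCTL are undecidable. arXiv:2404.10648.

\bibitem{CK25} M.~Chodil, A.~Ku\v{c}era. The satisfiability and validity
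problems for probabilistic computational tree logic are highly
undecidable. arXiv:2504.19207.

\bibitem{CKP11} C.~C\^irstea, C.~Kupke, D.~Pattinson. EXPTIME tableaux
for the coalgebraic $\mu$-calculus. \emph{Log. Methods Comput. Sci.}
7(3), 2011.

\bibitem{Col75} G.~Collins. Quantifier elimination for real closed
fields by cylindrical algebraic decomposition. \emph{Automata Theory and
Formal Languages}, LNCS 33, 1975.

\bibitem{CL89} A.~Condon, R.~Lipton. On the complexity of space bounded
interactive proofs. \emph{FOCS}, 1989.

\bibitem{EJ91} E.~A. Emerson, C.~Jutla. Tree automata, mu-calculus and
determinacy. \emph{FOCS}, 1991.

\bibitem{FLV10} G.~Fontaine, R.~Leal, Y.~Venema. Automata for
coalgebras: an approach using predicate liftings. \emph{ICALP}, 2010.

\bibitem{GAC12} S.~Gao, J.~Avigad, E.~Clarke. Delta-decidability over
the reals. \emph{LICS}, 2012.

\bibitem{GTW02} E.~Gr\"adel, W.~Thomas, T.~Wilke (eds.). \emph{Automata,
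Logics, and Infinite Games}. LNCS 2500, 2002.

\bibitem{HJ94} H.~Hansson, B.~Jonsson. A logic for reasoning about time
and reliability. \emph{Formal Aspects Comput.} 6(5), 1994.

\bibitem{HS86} S.~Hart, M.~Sharir. Probabilistic propositional temporal
logics. \emph{Inf. Control} 70, 1986.

\bibitem{HS19} D.~Hausmann, L.~Schr\"oder. Optimal satisfiability
checking for arithmetic $\mu$-calculi. \emph{FoSSaCS}, 2019. Extended
version: Coalgebraic satisfiability checking for arithmetic
$\mu$-calculi. \emph{Log. Methods Comput. Sci.}, 2024, arXiv:2212.11055.

\bibitem{KS60} J.~Kemeny, J.~L. Snell. \emph{Finite Markov Chains}. Van
Nostrand, 1960.

\bibitem{KR18} J.~K\v{r}et\'insk\'y, A.~Rotar. The satisfiability
problem for unbounded fragments of probabilistic CTL. \emph{CONCUR},
2018, arXiv:1806.11418.

\bibitem{LSWZ15} W.~Liu, L.~Song, J.~Wang, L.~Zhang. A simple
probabilistic extension of modal mu-calculus. \emph{IJCAI}, 2015.

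\bibitem{MHC03} O.~Madani, S.~Hanks, A.~Condon. On the undecidability of
probabilistic planning and related stochastic optimization problems.
\emph{Artif. Intell.} 147, 2003.

\bibitem{Wal01} I.~Walukiewicz. Pushdown processes: games and
model-checking. \emph{Inf. Comput.} 164(2), 2001.

\end{thebibliography}

\appendix
\section{Appendix: Proof of the Compression Lemma}

A \emph{weighted forest}~$D$ is a finite forest with weights $m(t)>0$
such that the weight of each inner node is the sum of the weights of its
children. A node~$t$ moves to its child~$t'$ with probability
$m(t')/m(t)$. A function is \emph{harmonic} at a state of a Markov chain
if its value there is the expectation of its value at the next state.

A \emph{lumping} partitions the inner nodes into classes, and leaves
every leaf in a class of its own. We use the classical weighted quotient
(cf.~\cite{KS60}). It moves from an inner class~$C$ to a class~$C'$ with
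probability
\[
\frac1{m(C)}\sum\{m(t')\mid t'\in C',\text{ the parent of $t'$ is in }C\},
\]
where $m(C)=\sum_{t\in C}m(t)$. Every class can reach a leaf, by
repeatedly moving to the class of a child of a deepest member. Functions
on classes are also read as functions on nodes.

Let~$A$ be a union of inner classes. Its \emph{entries} are the nodes
of~$A$ without a parent in~$A$. Its \emph{departures} are the nodes
outside~$A$ with a parent in~$A$. Suppose that~$f$ is harmonic in~$D$ at
the nodes of~$A$, or is a function on classes that is harmonic in the
quotient at the classes in~$A$. In both cases the sum of $m(t)f(t)$
over~$A$ equals the sum over the children of nodes in~$A$. Cancelling
common terms gives
\begin{equation}\label{eq:flow}
\sum_{t\text{ entry}}m(t)f(t)=\sum_{t\text{ departure}}m(t)f(t).
\end{equation}

Let the inner nodes be coloured. A \emph{stopped martingale} $(f,Z)$
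consists of a function $f:D\to[0,1]$ and a union~$Z$ of colour classes,
such that~$f$ is constant on each colour class in~$Z$ and harmonic at
all other inner nodes. For a lumping that refines the colouring,
let~$\hat f$ be the unique function on classes that agrees with~$f$
on~$Z$ and on the leaves, and is harmonic in the quotient elsewhere.

\begin{lemma}\label{lem:flat}
If the lumping has at most~$M$ inner classes, and~$f$ varies by at
most~$\rho$ on each of them, then $|\hat f-f|\le M\rho$.
\end{lemma}

\begin{proof}
Put $z=\hat f-f$. This function vanishes on~$Z$ and on the leaves, and
on each inner class its values lie in a closed interval of
length~$\rho$. Suppose that $\max z>M\rho$. Then some $a\in[0,\max z)$
lies in none of these intervals. So $A=\{t\mid z(t)>a\}$ is a nonempty
union of inner classes outside~$Z$. Equation~\eqref{eq:flow} applies
to~$\hat f$, to~$f$ and to constants, and hence to $z-a$. But $z-a$ is
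positive at the entries and nonpositive at the departures, a
contradiction. The bound on~$-z$ is symmetric.\qed
\end{proof}

\noindent Simply grouping nodes by their approximate values does not
make this bound small, since the number of groups grows as~$\rho$
decreases. The next proof instead keeps one function at a time nearly
constant, and treats the others by induction.

\begin{lemma}[Lumping]\label{lem:lump}
There is an elementary function $M(n,q,\kappa)$ with the following
property, for $0<\kappa\le1$. For every weighted forest with at most~$q$
colours and stopped martingales $(f_1,Z_1),\dots,(f_n,Z_n)$, there is a
lumping that refines the colouring, has at most $M(n,q,\kappa)$ inner
classes, and satisfies $|\hat f_j-f_j|\le\kappa$ for all~$j$.
\end{lemma}

\begin{proof}
We use induction on~$n$, with $M(0,q,\kappa)=q$. For $n\ge1$ put
\[
M'=M(n-1,2^nq,\kappa/2),\qquad\rho=\frac{\kappa}{6M'},\qquad
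\gamma=\frac{\kappa\rho^2}{8n}.
\]

\smallskip\noindent\emph{Phases.}
We partition the inner nodes into \emph{phases}. Each phase has a start
node and an index in $\{1,\dots,n\}$. The phase with start~$s$ and
index~$i$ is the largest subtree rooted at~$s$ that consists of inner
nodes~$t$ with $|f_i(t)-f_i(s)|\le\rho$. Every inner root of~$D$ starts
a phase with index~$1$. Every inner node that lies outside a phase but
has its parent in it starts a phase with the cyclically next index.

The \emph{type} of a phase with start~$s$ consists of its index, the
colour of~$s$, and the numbers $\lfloor f_j(s)/\gamma\rfloor$ for
all~$j$. There are at most $nq(1+1/\gamma)^n$ types. For a type~$\tau$,
let~$D_\tau$ be the disjoint union of the phases of type~$\tau$, each
with copies of its children outside the phase as leaves. Let~$C_\tau$ be
the set of roots of~$D_\tau$.

\smallskip\noindent\emph{The lumping.}
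Let~$\tau$ have index~$i$. Refine the colour of each inner node~$t$
of~$D_\tau$ by the set of those~$j$ for which the path from the start of
its phase to~$t$, inclusive, meets~$Z_j$. Apply the induction hypothesis
to $D_\tau\setminus C_\tau$ and the functions~$f_j$ with $j\ne i$. This
gives at most~$M'$ inner classes, and errors of at most~$\kappa/2$. The
remaining function~$f_i$ varies by at most $2\rho+\gamma\le3\rho$ on the
inner nodes of~$D_\tau$. By Lemma~\ref{lem:flat}, its error is also at
most $3\rho M'=\kappa/2$. Add~$C_\tau$ as one further class.

Together, these classes form a lumping of~$D$ with at most
\[
M(n,q,\kappa):=nq\lceil1+1/\gamma\rceil^n(M'+1)
\]
inner classes. Its quotient arises from the quotients of the
forests~$D_\tau$ by identifying each of their leaves with its class
in~$D$. The recursion has depth~$n$, and
$M(n,q,\kappa)\le(2nM'/\kappa)^{\mathcal O(n)}$, so~$M$ is elementary.

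\smallskip\noindent\emph{Local error.}
Fix~$j$, and write $(f,Z)$ for $(f_j,Z_j)$. On the inner classes
of~$D_\tau$, let~$g$ be the function~$\hat f$ computed in the quotient
of~$D_\tau$ alone. On the leaves of~$D$, let $g=f$. Call~$\tau$
and~$C_\tau$ \emph{live} if~$C_\tau$ lies outside~$Z$. If~$\tau$ is not
live, then $g=f$ on~$C_\tau$.

For live~$\tau$, let~$A_\tau$ consist of the inner nodes of~$D_\tau$
whose path from the start avoids~$Z$. By the refinement of the colours,
this is a union of classes. Its entries form~$C_\tau$, and its
departures lie in~$Z$ or are leaves of~$D_\tau$. Applying
\eqref{eq:flow} in~$D_\tau$ to both~$f$ and~$\hat f$ shows that
$g(C_\tau)$ is exactly the weighted mean~$a_\tau$ of~$f$ on~$C_\tau$. So
$|g-f|\le\gamma$ on~$C_\tau$. No transition of~$D_\tau$ enters~$C_\tau$,
so the values on the other classes are those computed above. Hence
$|g-f|\le\kappa/2$ everywhere.

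\smallskip\noindent\emph{The number of phases.}
Stop the quotient of~$D$ when it reaches~$Z$ or a leaf. We claim that,
from any class, it visits live classes at most $4n/\rho^2$ times in
expectation.

Let~$\tau$ be live. Choose $s\in C_\tau$ at random according to the
weights, and follow~$D_\tau$ from~$s$ to a departure~$t$ of~$A_\tau$.
Apply~\eqref{eq:flow} to hitting probabilities in the quotient
of~$D_\tau$. It shows that the class of~$t$ has the same distribution as
the first class outside~$A_\tau$ that this quotient reaches
from~$C_\tau$. In~$D$, the node~$t$ either lies in~$Z$, or is a leaf, or
starts a phase of live type.

Number the indices cyclically by $0,\dots,n-1$ so that~$j$ has number
$n-1$, and let $k(\tau)$ be the number of the index of~$\tau$. Put
$\Phi=a_\tau^2+k(\tau)\rho^2/n$ on each live class~$C_\tau$, and
$\Phi=2$ on~$Z$ and on the leaves of~$D$. Then $0\le\Phi\le2$, and
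\[
\Phi(t)\ \ge\ f(t)^2-(f(t)-f(s))^2+(k(\tau)+1)\rho^2/n-2\gamma .
\]
This is clear if $\Phi(t)=2$. If~$t$ starts a phase of live
type~$\tau'$, then $a_{\tau'}^2\ge f(t)^2-2\gamma$. Moreover, either
$k(\tau')=k(\tau)+1$, or~$\tau$ has index~$j$ and $|f(t)-f(s)|>\rho$.
The inequality follows in both cases.

Since~$f$ is harmonic on~$A_\tau$, we have $\mathbb E[f(t)\mid s]=f(s)$.
Therefore
\[
\mathbb E[f(t)^2-(f(t)-f(s))^2]=\mathbb E[f(s)^2]\ge a_\tau^2,
\]
and $\mathbb E[\Phi(t)]\ge\Phi(C_\tau)+\rho^2/n-2\gamma
\ge\Phi(C_\tau)+\rho^2/(2n)$. So each visit to a live class
raises~$\Phi$ by at least $\rho^2/(2n)$ in expectation. As
$0\le\Phi\le2$, the claim follows.

\smallskip\noindent\emph{Global error.}
In the quotient of~$D$, the function~$g$ agrees with~$\hat f$ on~$Z$ and
on the leaves. Elsewhere it fails to be harmonic for only one reason. A
transition to a start node~$t$ of live type~$\tau'$ was valued locally
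at~$f(t)$, and is now valued at~$a_{\tau'}$. These numbers differ by at
most~$\gamma$. So $|g-\hat f|$ is at most~$\gamma$ times the expected
number of such transitions, which gives
$|g-\hat f|\le4n\gamma/\rho^2=\kappa/2$. Together with the local error,
$|\hat f-f|\le\kappa$.\qed
\end{proof}

\noindent\textit{Proof of Lemma~\ref{lem:compress}.}
Weight each node of~$G$ by the probability of reaching it. Put
$\kappa=\theta/(3n)$ and $w(t,y)=u(t,\Delta(y,c(t)))$. For inner~$t$ we
have
\begin{equation}\label{eq:w}
u(t,y)=\sum_{t'}P(t,t')\,w(t',y),\qquad
w(t,y)=\sum_{t'}P(t,t')\,w(t',\Delta(y,c(t))).
\end{equation}

To obtain stopped martingales, we use the familiar device of following
all runs of a deterministic automaton and keeping the one of least index
when runs merge. Give each node~$t$ an enumeration $y^t_1,\dots,y^t_n$
of~$Y$, which is arbitrary at the root. Say that~$i$ \emph{stops} at an
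inner node~$t$ if $\Delta(y^t_i,c(t))=\Delta(y^t_j,c(t))$ for some
$j<i$. For the children~$t'$ of~$t$, put $y^{t'}_i=\Delta(y^t_i,c(t))$
if~$i$ does not stop, and complete the enumeration by a fixed rule. Put
$w_i(t)=w(t,y^t_i)$. By~\eqref{eq:w}, $w_i$ is harmonic where~$i$ does
not stop. Where~$i$ stops because of $j<i$, it equals~$w_j$.

Refine the colours of the inner nodes by the enumeration and by the
numbers $\lfloor w_i/\kappa\rfloor$. This gives at most
$q'=q\,n!\,\lceil1+1/\kappa\rceil^n$ colours. Let~$Z_i$ be the set of
nodes where~$i$ stops. Let~$f_i$ equal~$w_i$ at the leaves, equal
$\kappa\lfloor w_i/\kappa\rfloor$ on~$Z_i$, and be harmonic elsewhere.
Then $(f_i,Z_i)$ is a stopped martingale, and $|f_i-w_i|\le\kappa$.
Lemma~\ref{lem:lump} gives a lumping with at most $M=M(n,q',\kappa)$
inner classes such that $|\hat f_i-f_i|\le\kappa$ for all~$i$.

Define~$w'$ on the quotient by the second equation in~\eqref{eq:w}, with
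$w'=w$ at the leaves. The members of a class share their enumeration,
and so do their children. So the corresponding functions~$w'_i$ are
again harmonic outside~$Z_i$, and equal~$w'_j$ where~$i$ stops because
of~$j$. We show $|w'_i-w_i|\le3i\kappa$ by induction on~$i$. On~$Z_i$,
the induction hypothesis gives $|w'_i-f_i|\le3(i-1)\kappa+\kappa$, and
at the leaves $w'_i=f_i$. The difference $w'_i-\hat f_i$ is harmonic
elsewhere, so it obeys the same bound everywhere. Passing
from~$\hat f_i$ to~$f_i$ and then to~$w_i$ adds~$2\kappa$. Thus
$|w'-w|\le\theta$.

It remains to restore the next-step distributions, which the quotient
has averaged. Merge the leaves of each colour into one exit. This does
not affect~$w'$. For every inner class~$C$, the distribution of the next
class from~$C$ is a convex combination of the corresponding
distributions of its members. By Carath\'eodory's theorem, it is a
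convex combination, with positive coefficients, of those of at most
$M+q$ \emph{selected} members.

The states of~$G'$ are the selected nodes and the merged exits. From a
selected node~$t$, choose a child~$t'$ as in~$G$. If~$t'$ is a leaf,
move to the exit of its colour. Otherwise move to a selected member of
its class, chosen according to the coefficients. Let~$\pi$ send a
selected node to itself, and an exit to a leaf of its colour. The root
of~$G$ is alone in its class, and is the root of~$G'$.

Claim~1 holds by construction. From the root, and from any moment at
which a class is entered, the sequence of classes visited by~$G'$
evolves as the quotient does. In particular, $G'$ is an exit chain.
Claim~2 follows from~\eqref{eq:flow}, applied to the set of all inner
nodes and the probability of ending in a given colour. For a selected
node~$t$ we get $u'(t,y)=\sum_{t'}P(t,t')\,w'(t',y)$, where the sum is
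taken in~$G$. Comparing with the first equation in~\eqref{eq:w} gives
Claim~3, which is trivial at exits. Finally, $G'$ has at most
$N(n,q,\theta):=M(M+q)+q$ states.\qed

\end{document}
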